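\documentclass[final]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\N{\mathcal N}
\newcommand\C{\mathbb C}
\newcommand\E{\mathbb E}
\renewcommand\Pr{\mathbb P}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark1}[theorem]{Remark}
\newenvironment{remark}{\begin{remark1}\rm}{\end{remark1}}

\title{Sharp condition estimates for randomly perturbed\\ rank-deficient linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize {\bf Abstract.}
A singular matrix can be made invertible by adding a random matrix of low rank.
We determine the expected norm of the resulting inverse, and the expected
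condition number, to within absolute constants. The answer is an explicit
function of the singular values, valid for every singular matrix and every
singular, unitarily invariant perturbation of sufficient rank. In the Frobenius
norm, the same formula gives the typical size of the inverse without assuming
that either matrix is singular. As an application, we find the order of the best
condition number that can be guaranteed by a perturbation of prescribed rank
chosen independently of the matrix.}

\section{Introduction}

Suppose that $A\in\C^{n\times n}$ has singular values
$\sigma_1\ge\dots\ge\sigma_n$ and a nullspace of dimension $k$. Null vectors of
$A$, and solutions of a consistent system $Ax=b$, can be obtained from systems
with the matrix
\[
M=A+PQ^*,
\]
where $P,Q\in\C^{n\times\ell}$ are random. The accuracy and cost of this approach
depend on $\|M^{-1}\|$ and on $\kappa(M)=\|M\|\,\|M^{-1}\|$.

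Three situations arise. In the first, $k$ is known and one takes $\ell=k$. In the
second, one takes $\ell>k$, either by choice or because only a bound for $k$ is
available. In the third, $A$ has small singular values but no exact nullspace.
Sifuentes, Gimbutas and Greengard \cite{SGG} treated the first. Their main
estimate is
\begin{equation}\label{sgg}
\|M^{-1}\|\le\frac1{\sigma_{n-k}}
\sqrt{1+\Big(\frac\rho\eta\Big)^2+\Big(\frac\xi\nu\Big)^2
+\Big(\frac{\sigma_{n-k}+\rho\xi}{\eta\nu}\Big)^2},
\end{equation}
where $\rho,\xi$ are the norms of the components of $P,Q$ in the ranges of
$A,A^*$, and $\eta,\nu$ are the least singular values of the complementary
components. In this note, we replace (\ref{sgg}), for random $P$ and $Q$, by a
two-sided estimate that covers all three situations.

\begin{definition}\label{def}
Let $e_j(S)$ be the $j$th elementary symmetric function of the eigenvalues of
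$S$. For $A,B\in\C^{n\times n}$ with $\rank A+\rank B\ge n$, put
$\alpha_j=e_j(AA^*)/\binom nj$ and $\beta_j=e_j(BB^*)/\binom nj$, and define
$\Lambda=\Lambda(A,B)>0$ by
\begin{equation}\label{Lambda}
\Lambda^2=\frac{\sum_{i+j=n-1}(i+1)(j+1)\,\alpha_i\beta_j}
{\sum_{i+j=n}\alpha_i\beta_j}.
\end{equation}
\end{definition}

We study $M=A+VBU$, where $B$ is fixed and $U,V$ are independent Haar unitary
matrices. If $P$ and $Q$ are independent complex Gaussian matrices, or
independent uniformly distributed orthonormal frames, then $A+PQ^*$ has this form
once we condition on the singular values of $PQ^*$. Our main result
(Theorems~\ref{main} and~\ref{cond}) is that $\|M^{-1}\|_F$ is always of order
$\Lambda$ and that, when $A$ and $B$ are singular,
\begin{equation}\label{headline}
\E\|M^{-1}\|\asymp\Lambda,\qquad
\E\,\kappa(M)\asymp(\|A\|+\|B\|)\,\Lambda .
\end{equation}
Here $\asymp$ means that the ratio lies between two positive absolute constants.

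We mention only the closest earlier work; see \cite[\S14.1]{EKN} for a survey.
Additive preprocessing was developed by Pan and Qian \cite{PQ1,PQ2}, and upper
bounds for Gaussian factors, allowing $\ell>k$, are given in \cite{PZ}. For
complex Gaussian factors with $\ell=k\le n/2$, Shah and Silwal \cite{SS} showed
that $\|M^{-1}\|\le Ctk(1+n/\sigma_{n-k})$ outside an event of probability
$C/t+Ce^{-cn}$. For perturbations of full rank, bounds that are uniform in $A$
appear in \cite{SST,RV}, and Che and Lopatto \cite{CL} found the limiting law of
the least singular value of $A+VBU$ under regularity hypotheses on both spectra.

Nearest to our theorem is that of Hu, Song and Wu \cite{HSW}. They determined the
expected least singular value of $A+G$, up to constants, for every real $A$ and a
square standard real Gaussian matrix $G$. Their proof uses the ratio
$\E\|\adj M\|_F^2/\E|\det M|^2$, and in our model this ratio is exactly
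(\ref{Lambda}), as one sees from the expected characteristic polynomial of $M^*M$
\cite{MSS}. Their method rests on matrix Brownian motion and Gaussian comparison.
A different method is needed when the perturbation has low rank or arbitrary
singular values. Ours uses complex perturbations, so it does not contain their
real result.

To illustrate (\ref{Lambda}), let $B$ have rank exactly $k$, with $1\le k<n$.
Only one term survives in the denominator and two in the numerator, and we obtain
\begin{equation}\label{exact}
\Lambda^2=(k+1)^2\|A^+\|_F^2+(n-k+1)^2\|B^+\|_F^2 ,
\end{equation}
where $^+$ denotes the pseudoinverse. The contribution of $A$ to $\|M^{-1}\|$ is
thus at most of order $k\sqrt n/\sigma_{n-k}$, compared with $kn/\sigma_{n-k}$
above. In this special case $M^{-1}$ has a simple block form, on which
(\ref{sgg}) is based. In general we argue as follows.
\begin{enumerate}
\item For fixed $V$, we compute the exact law of the direction of $M^{-1}b$. In
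suitable coordinates, it has an affine density on a polytope.
\item Convexity then shows that $\|M^{-1}\|_F^2$ is comparable to the trace of the
inverse of a weighted sum of $AA^*$ and $VBB^*V^*$.
\item We show that the weights and the trace both stay within constant factors of
deterministic values as $V$ varies.
\end{enumerate}
Section~\ref{prelim} carries out these steps. The later sections apply the result
to constrained systems and to the choice of the rank and size of the perturbation.

\section{Mathematical apparatus}\label{prelim}

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean or spectral norm, $\N(A)$ is the
nullspace of $A$, and $c,C$ are positive absolute constants that may change from
line to line. Complex Gaussian vectors are centered and circularly symmetric.

\subsection{Elementary estimates}

Linear images of log-concave distributions are log-concave. A log-concave density
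$f$ on $\mathbb R^d$, $d\le3$, with mean zero and identity covariance satisfies
\cite{KS,LV}
\begin{equation}\label{iso}
f(v)\le Ce^{-c\|v\|}\ \text{ for all }v,\qquad f(v)\ge c\ \text{ for }\|v\|\le c .
\end{equation}
Applying this with $d=1$, we see that a nonnegative log-concave random variable
$\xi$ with positive mean, possibly constant, satisfies
\begin{equation}\label{lc}
\E\xi^2\le C(\E\xi)^2,\qquad \Pr(\xi\le\eps\,\E\xi)\le C\eps .
\end{equation}
For a nonzero complex Gaussian vector $g$ we have
$\E e^{-\|g\|^2/r}\le r/\E\|g\|^2$, and hence
\begin{equation}\label{gauss}
\Pr(\|g\|^2\le\eps\,\E\|g\|^2)\le e\eps .
\end{equation}
If $\xi_i\ge0$, $a_i>0$ and $\Pr(\xi_i<a_i)\le\eps$ for each $i$, then Markov's
inequality for $\sum a_i\mathbf 1\{\xi_i<a_i\}$ gives
\begin{equation}\label{markov}
\Pr\Big(\sum\xi_i<\tfrac12\sum a_i\Big)\le2\eps .
\end{equation}

For positive definite $S$, write $\rho_i(S)=e_i(S)/e_{i-1}(S)$. By Newton's
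inequalities, $\rho_i$ is nondecreasing in each eigenvalue, and the ratios
$\alpha_i/\alpha_{i-1}$ and $\beta_i/\beta_{i-1}$ are nonincreasing in $i$. Sending
an eigenvalue to $0$ or to $\infty$ shows that
\begin{equation}\label{interlace}
\rho_{i+1}(S)\le\rho_i(S')\le\rho_i(S),\qquad 1\le i<n,
\end{equation}
whenever $S'$ has order $n-1$ and its eigenvalues interlace those of $S$.

We also use a formula of Fyodorov and Khoruzhenko \cite{FK}. For
$X,Y\in\C^{m\times m}$ and Haar $U$,
\begin{equation}\label{fk}
\E|\det(X+YU)|^2=(m+1)\int_0^1\det\big((1-\theta)XX^*+\theta YY^*\big)\,d\theta .
\end{equation}
(It suffices to take $X=I$. Both sides then equal $\sum_j e_j(YY^*)/\binom mj$, the
left by Schur orthogonality for the exterior powers.) Since the determinant is
real analytic in $U$, it follows that $X+YU$ is almost surely invertible if
$XX^*+YY^*$ is positive definite.

\begin{lemma}\label{phases}
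If $a\ne0$ is a complex vector and the $\omega_j$ are independent and uniform on
the unit circle, then $\Pr(|\sum a_j\omega_j|\le\eps\|a\|)\le C\eps$.
\end{lemma}

\begin{proof}
Let $\|a\|=1$. If some $|a_j|^2\ge1/2$, condition on the other phases; then
$\omega_j$ must lie in an arc of length at most $C\eps$. Otherwise, let
$R=2|g|/\eps$, with $g$ a standard complex Gaussian scalar. The Bessel function
$J_0$ satisfies $|J_0(s)|\le(1+cs^2)^{-1/4}$. By concavity of the logarithm,
\[
\E e^{-|\sum a_j\omega_j|^2/\eps^2}=\E\prod_jJ_0(|a_j|R)
\le\E(1+cR^2/2)^{-1/2}\le C\eps ,
\]
and Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{merge}
Let $a_1\ge\dots\ge a_n\ge0$ and $b_1\ge\dots\ge b_n\ge0$. Suppose that $m$, the
$n$th largest of these $2n$ numbers, is positive, and put
$Z_r=\sum_{i+j=r}a_1\cdots a_i\,b_1\cdots b_j$. Then $m/2\le Z_n/Z_{n-1}\le2m$.
\end{lemma}

\begin{proof}
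There are $i_0+j_0=n+1$ with $a_{i_0},b_{j_0}\le m$. Every term of $Z_n$ has
$i\ge i_0$ or $j\ge j_0$. Removing the factor $a_i$ or $b_j$, respectively, gives
$Z_n\le2mZ_{n-1}$. There are also $i_1+j_1=n$ such that $a_i\ge m$ for $i\le i_1$
and $b_j\ge m$ for $j\le j_1$. Every term of $Z_{n-1}$ has $i<i_1$ or $j<j_1$.
Inserting $a_{i+1}$ or $b_{j+1}$ gives $mZ_{n-1}\le2Z_n$.
\end{proof}

If a polynomial $f$ is positive and log-concave on $(0,1)$, we call the unique
maximizer $\theta_f$ of $\theta(1-\theta)f(\theta)$ on that interval its
\emph{center}. We often use the coordinate $u=\log(\theta/(1-\theta))$, with
matching subscripts. Both $\log\theta$ and $\log(1-\theta)$ are $1$-Lipschitz
functions of $u$. Part (ii) below parallels an estimate on the half-line in
\cite[Lemma~9]{HSW}.

\begin{lemma}\label{center}
Let $f$ and $g$ be two such polynomials.
\begin{enumerate}
\item[(i)] If $u_f\le u_1\le u_2\le u_g$, then $\log(g/f)$ increases by at least
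$(u_2-u_1)^2/2$ between $u_1$ and $u_2$.
\item[(ii)] If $\Theta$ has density proportional to $f$ on $(0,1)$, then
$\E\Theta\asymp\theta_f$ and $\E(1-\Theta)\asymp1-\theta_f$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\psi_f=d\log f/d\theta$ is nonincreasing, and
$\psi_f(\theta_f)=(1-\theta_f)^{-1}-\theta_f^{-1}=2\sinh u_f$. Thus
$\psi_g-\psi_f\ge2\sinh u_2-2\sinh u_1$ on $[u_1,u_2]$. Since
$d\theta/du\ge1/(4\cosh u)$, the increase in (i) is at least
\[
\frac12\int_{u_1}^{u_2}\cosh u\,du\int_{u_1}^{u_2}\frac{du}{\cosh u}
\ge\frac{(u_2-u_1)^2}2 .
\]
On $(0,\theta_f)$ we have $\psi_f\ge-1/\theta_f$, so
$f(\theta+\theta_f/2)\ge e^{-1/2}f(\theta)$ for $\theta\le\theta_f/2$. Hence
$\Pr(\Theta\ge\theta_f/2)\ge1/3$. If $\theta_f\le1/3$, then
$\psi_f\le-1/(2\theta_f)$ on $(\theta_f,1)$, and comparison with an exponential
law gives $\E\Theta\le3\theta_f$. This bound is trivial for $\theta_f>1/3$. The
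statement about $1-\Theta$ follows by symmetry.
\end{proof}

\subsection{One random factor}

Fix $X,Y\in\C^{n\times n}$, put $S=XX^*$ and $T=YY^*$, and assume that $S+T$ is
positive definite. In this subsection $M=X+YU$, with $U$ Haar distributed. Let
$W_\theta=(1-\theta)S+\theta T$, let $\theta_*$ be the center of $\det W_\theta$,
and define
\begin{equation}\label{H}
\lambda=(n+2)\theta_*,\qquad\mu=(n+2)(1-\theta_*),\qquad
H=(S/\lambda+T/\mu)^{-1}.
\end{equation}
Since $H=(n+2)\theta_*(1-\theta_*)W_{\theta_*}^{-1}$, the stationarity condition
for $\theta_*$ can be written as
\begin{equation}\label{stat}
\tr(SH)=\lambda(\mu-1).
\end{equation}

For a unit vector $b$, let $L=\{(x,y):Xx+Yy\in\C b\}$, a space of dimension $n+1$.
For a linear functional $\varphi$ on $L$, let $|\varphi|_*$ be the norm dual to
$(\lambda\|x\|^2+\mu\|y\|^2)^{1/2}$. Put
\[
\hat x=\omega M^{-1}b/\|M^{-1}b\|,\qquad \hat z=(\hat x,U\hat x)\in L,
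\]
where $\omega$ is an independent uniform phase. The functional $\varphi_b$ defined
by $Xx+Yy=\varphi_b(x,y)\,b$ satisfies
\begin{equation}\label{phib}
|\varphi_b(\hat z)|=\|M^{-1}b\|^{-1},\qquad|\varphi_b|_*=(b^*Hb)^{-1/2},
\end{equation}
because $b^*Hb$ is the minimum of $\lambda\|x\|^2+\mu\|y\|^2$ subject to $Xx+Yy=b$.

\begin{lemma}\label{direction}
For every nonzero linear functional $\varphi$ on $L$,
\[
\E|\varphi(\hat z)|^2\asymp|\varphi|_*^2,\qquad
\Pr\big(|\varphi(\hat z)|\le\eps|\varphi|_*\big)\le C\eps .
\]
If $X$ and $Y$ are singular and $\varphi=\varphi_b$, the last bound improves to
$C\eps^2$.
\end{lemma}

\begin{proof}
\emph{Coordinates.} Let $X',Y',M'$ be the $(n-1)\times n$ matrices obtained by
composing $X,Y,M$ with the projection onto $b^\perp$, and let $W'_\theta$ be the
compression of $W_\theta$ to $b^\perp$. Choose unit vectors $v\in\N(X')$ and
$v'\in\N(Y')$, taking them in $\N(X)$ and $\N(Y)$ if $X$ and $Y$ are singular.

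Diagonalize $X'X'^*$ and $Y'Y'^*$ by a simultaneous congruence. In suitable
orthonormal bases of $v^\perp$ and $v'^\perp$ we then have $X'|_{v^\perp}=FD_1$ and
$Y'|_{v'^\perp}=FD_2$, where $F$ is invertible, $D_1,D_2$ are nonnegative diagonal
matrices, and $D_2^2=I-D_1^2=\diag(a_1,\dots,a_{n-1})$. Orthonormal coordinates
$z_0,\dots,z_n$ on $L$ are given by
\[
x=z_0v+D_2\zeta,\qquad y=z_nv'-D_1\zeta,\qquad\zeta=(z_1,\dots,z_{n-1}).
\]
Put $t_j=|z_j|^2$, $a_0=1$, $a_n=0$ and $m_j(\theta)=\theta a_j+(1-\theta)(1-a_j)$.
Then
\begin{equation}\label{forms}
\theta\|x\|^2+(1-\theta)\|y\|^2=\sum_{j=0}^nm_j(\theta)t_j,\qquad
\theta(1-\theta)\det W'_\theta=|\det F|^2\prod_{j=0}^nm_j(\theta).
\end{equation}
The conditions $\|x\|=\|y\|=1$ say that $t$ lies in the polytope
\[
\mathcal P=\Big\{t\ge0:\ \sum a_jt_j=\sum(1-a_j)t_j=1\Big\}.
\]
The coordinate $z_0$ of $\hat z$ is almost surely nonzero. Indeed, the square
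matrix obtained by appending the row $v^*$ to $M'$ is almost surely invertible,
by (\ref{fk}).

\emph{The law of $\hat z$.} For $z=(x,y)\in L$ with $\|x\|=\|y\|=1$, let
$h(z)=\E[\det M'M'^*\mid Ux=y]$. Under this conditioning $M'x=0$, and $U$ restricts
to a Haar isometry from $x^\perp$ to $y^\perp$. With $w=X'x=-Y'y=FD_1D_2\zeta$,
formula (\ref{fk}) in dimension $n-1$ gives
\begin{equation}\label{h}
h=n\int_0^1\det(W'_\theta-ww^*)\,d\theta
=n\int_0^1\det W'_\theta\,
\Big(1-\sum_{j=1}^{n-1}\frac{a_j(1-a_j)}{m_j(\theta)}\,t_j\Big)d\theta .
\end{equation}
Thus $h$ is nonnegative on $\mathcal P$, affine in $t$, and concave in $\zeta$.

We now make a Kac--Rice computation. The map $\Phi:L\to\C^n$, $\Phi(x,y)=y-Ux$,
almost surely has nullspace $\C\hat z$. Evaluating the Gram determinant of the rows
of $\left(\begin{smallmatrix}X'&Y'\\-U&I\end{smallmatrix}\right)$ by eliminating
either block row shows that $\det\Phi\Phi^*$ is a multiple of $\det M'M'^*$, with a
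factor independent of $U$. Let $\delta_\eps$ be a radial approximate identity on
$\C^n$, and let $\chi$ be continuous with compact support in $L\cap\{z_0\ne0\}$. A
linear change of variables on $\N(\Phi)^\perp$ shows that
\[
\int_L\chi(z)\,\delta_\eps(y-Ux)\det(\Phi\Phi^*)\,dz
\]
is an average of integrals of $\chi$ over complex lines parallel to $\C\hat z$. It
is therefore bounded uniformly in $U$ and $\eps$, and tends to
$\int_{\C\hat z}\chi$.

Take expectations, conditioning on $Ux$ inside the integral. This vector is
uniform on the sphere of radius $\|x\|$, and the conditional expectation of the
determinant is continuous. Moreover, the function $\|x\|^2-\|y\|^2$ on $L$ has no
critical point where $z_0\ne0$. Letting $\eps\to0$, we obtain
\[
\E\int_{\C\hat z}\chi=\text{const}\cdot\int_L\chi(z)\,h(z/\|x\|)\,
\|x\|^{2-2n}\,\delta(\|x\|^2-\|y\|^2)\,dz .
\]
Slicing both measures at $\|x\|=1$ shows that the law of $\hat z$ is proportional to
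\begin{equation}\label{law}
h\;\delta(\|x\|^2-1)\,\delta(\|y\|^2-1)\,dz .
\end{equation}
In other words, $t$ has density proportional to $h$ on $\mathcal P$, and the phases
of the $z_j$ are uniform and independent of each other and of $t$. In particular,
$t$ is log-concave. Integrating out $z_0$ and $z_n$, we also see that $\zeta$ has
density proportional to $h$ on the convex set
$\{\|D_1\zeta\|\le1,\ \|D_2\zeta\|\le1\}$, so $\zeta$ is log-concave as well.

\emph{The mean of $t$.} Let $\theta'$ be the center of $\det W'_\theta$, and put
$\bar t_j=1/((n+1)m_j(\theta'))$. By (\ref{forms}), stationarity at $\theta'$ means
that $\sum(2a_j-1)\bar t_j=0$. Together with $\sum m_j(\theta')\bar t_j=1$, this
gives $\bar t\in\mathcal P$. Independent exponential variables with means
$\bar t_j$ have a joint density that is constant on $\mathcal P$. Hence the uniform
law on $\mathcal P$, whose expectation we denote by $\E_0$, is their law
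conditioned on two linear forms being equal to their means.

We claim that $\E_0t_j\asymp\bar t_j$. This is clear if $t_j$ is constant on
$\mathcal P$. Otherwise, orthonormalize the two centered forms and then
$t_j-\bar t_j$, under the exponential law. We obtain an isotropic log-concave
vector $(\eta_1,\eta_2,\eta_3)$ such that the conditioning is $\eta_1=\eta_2=0$,
and on this set $t_j/\bar t_j=1+s\eta_3$ with $0<s\le1$. By (\ref{iso}), the
conditional mean of $|\eta_3|$ is at most $C$, and the conditional probability of
$\eta_3\ge0$ is at least $c$. This proves the claim.

Now apply (\ref{lc}) to $h$ and $t_j$ under $\E_0$. By the Cauchy--Schwarz
inequality, $\E_0[ht_j]\le C\,\E_0h\,\E_0t_j$. The reverse inequality holds with a
constant $c$, because with probability at least $1/2$ both variables exceed fixed
multiples of their means. Therefore $\E t_j=\E_0[ht_j]/\E_0h\asymp\bar t_j$.

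\emph{Conclusion.} We have $\det W'_\theta/\det W_\theta=b^*W_\theta^{-1}b$. The
logarithm of this ratio is $1$-Lipschitz in $u$, since
$-W_\theta\preceq dW_\theta/du\preceq W_\theta$. Lemma~\ref{center}(i) now gives
$|u'-u_*|\le2$. Writing $\varphi=\sum\gamma_jz_j$ and using (\ref{forms}), we find
\[
\E|\varphi(\hat z)|^2=\E\sum|\gamma_j|^2t_j\asymp\sum|\gamma_j|^2\bar t_j
\asymp|\varphi|_*^2 .
\]
By (\ref{lc}), $\E(\sum|\gamma_j|^2t_j)^{-1/2}\le C/|\varphi|_*$.
Lemma~\ref{phases}, applied conditionally on $t$, yields the bound $C\eps$.

If $X$ and $Y$ are singular, then $\varphi_b$ vanishes on $(v,0)$ and $(0,v')$, so
it depends only on $\zeta$. Thus $\varphi_b(\hat z)$ is a rotation-invariant
log-concave vector in the plane. By (\ref{iso}), its density is at most
$C/|\varphi_b|_*^2$, which yields the bound $C\eps^2$.
\end{proof}

\begin{theorem}\label{onesided}
Let $M=X+YU$ and $\Lambda_1=\sqrt{\tr H}$, with $H$ as in (\ref{H}). For all $t>0$,
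\[
\Pr(\|M^{-1}\|_F>t\Lambda_1)\le Ct^{-1},\qquad
\Pr(\|M^{-1}\|_F<\Lambda_1/t)\le Ct^{-2}.
\]
If $X$ and $Y$ are singular, then also
\[
\Pr(\|M^{-1}\|_F>t\Lambda_1)\le Ct^{-2},\qquad
\Pr(\|M^{-1}\|<\Lambda_1/t)\le Ct^{-1/4}.
\]
\end{theorem}

\begin{proof}
Let $q=2$ if $X$ and $Y$ are singular, and $q=1$ otherwise. By
Lemma~\ref{direction} and (\ref{phib}), every $b\ne0$ satisfies
\begin{equation}\label{column}
\Pr(\|M^{-1}b\|^2>t^2\,b^*Hb)\le Ct^{-q},\qquad
\Pr(\|M^{-1}b\|^2<\eps\,b^*Hb)\le C\eps .
\end{equation}
Following \cite{SST}, test $M^{-1}$ on an independent standard complex Gaussian
vector $g$. By (\ref{gauss}) and (\ref{column}),
\[
\Pr(\|M^{-1}\|_F>t\Lambda_1)\le2\,\Pr(\|M^{-1}g\|^2>t^2\Lambda_1^2/6)
\le\frac{C\,\E(g^*Hg)^{q/2}}{(t\Lambda_1)^q}\le Ct^{-q}.
\]
The lower bound for $\|M^{-1}\|_F$ follows from (\ref{column}) for the coordinate
vectors, together with (\ref{markov}).

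It remains to bound the spectral norm from below. Passing to $MU^*=Y+XU^*$ if
necessary, we may assume that $\lambda\le\mu$. Then $\tr(X^*HX)\ge\lambda n/2$ by
(\ref{stat}). Choose a unit vector $v\in\N(X)$ and a unit vector $v_1\perp v$ with
$v_1^*X^*HXv_1\ge\lambda/2$, and put $w=(v+v_1)/\sqrt2$. For $0<\eps<1/2$, call $U$
\emph{good} if
\begin{equation}\label{good}
\|w-M^{-1}Xw\|\ge\tfrac12\eps^{3/2}\lambda^{1/2},\qquad
\|w^*M^{-1}\|\ge\tfrac12\eps^{3/2}\lambda^{-1/2}\Lambda_1 .
\end{equation}
We show that $U$ is good with probability at least $1-C\eps$.

Let $r=M^{-1}Xw$. By (\ref{column}), $\Pr(\|r\|^2<\eps\lambda)\le C\eps$. Replacing
$U$ by $U(I+(\omega-1)vv^*)$, with $|\omega|=1$, multiplies $v^*r$ by $\bar\omega$,
so the law of $v^*r$ is rotation invariant. Since $v^*w=1/\sqrt2$, it follows that
$\Pr(\|w-r\|<\eps)\le C\eps$. Outside these two events,
$\sqrt{\eps\lambda}\le1+\|w-r\|\le2\|w-r\|/\eps$, which is the first inequality in
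(\ref{good}).

For the second, let $b$ be the $i$th coordinate vector, so that
$|w^*M^{-1}b|=|w^*\hat x|\,\|M^{-1}b\|$. Since $(v,0)\in L$, the functional $w^*x$
has dual norm at least $(2\lambda)^{-1/2}$. By Lemma~\ref{direction} and
(\ref{column}), $|w^*M^{-1}b|^2\ge\eps^3H_{ii}/(2\lambda)$ except with probability
$C\eps$. Now use (\ref{markov}).

Finally, let $\omega$ range over the roots of unity of order
$m=\lceil1/\eps\rceil$, which are at least $2\eps$ apart. Each
$U_\omega=U(I+(\omega-1)ww^*)$ is Haar distributed, and $M_\omega=X+YU_\omega$
satisfies
\[
M_\omega^{-1}-M_{\omega'}^{-1}
=(\omega'-\omega)\,\bar\omega\,(w-M_\omega^{-1}Xw)\,w^*M_{\omega'}^{-1}.
\]
If $\omega\ne\omega'$ and both $U_\omega$ and $U_{\omega'}$ are good, the right side
has norm at least $\eps^4\Lambda_1/2$. Hence at most one good $U_\omega$ has
$\|M_\omega^{-1}\|<\eps^4\Lambda_1/4$. Averaging over $\omega$ gives
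$\Pr(\|M^{-1}\|<\eps^4\Lambda_1/4)\le1/m+C\eps\le C\eps$.
\end{proof}

\subsection{Two random factors}

In the next two lemmas, $S=AA^*$ and $T=BB^*$ are positive definite, and
$T_V=VTV^*$. We use the expansion of the determinant of a sum in products of
complementary minors. Conjugation by diagonal unitary matrices shows that the
nonprincipal minors of $T_V$ have mean zero, so that, as in \cite{MSS},
\begin{equation}\label{q}
q_{S,T}(r):=\E\det(S+rT_V)=\sum_j\frac{e_{n-j}(S)e_j(T)}{\binom nj}\,r^j
=\sum_j\binom nj\alpha_{n-j}\beta_j\,r^j .
\end{equation}
Szeg\H o's composition theorem \cite{Sz} states that if $\sum\binom nja_jr^j$ and
$\sum\binom njb_jr^j$ each have $n$ negative zeros, then so does
$\sum\binom nja_jb_jr^j$. Applied to $\det(S+rI)$ and $\det(I+rT)$, it shows that
$q_{S,T}$ has only negative zeros. Consequently, both
\[
f_V(\theta)=\det\big((1-\theta)S+\theta T_V\big)\quad\text{and}\quad
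f_0(\theta)=\E f_V(\theta)=(1-\theta)^nq_{S,T}(e^u)
\]
are log-concave on $(0,1)$. Denote their centers by $\theta_V$ and $\theta_0$.

\begin{lemma}\label{weights}
For all $\Delta>0$, $\Pr(|u_V-u_0|\ge\Delta)\le2e^{3\Delta-\Delta^2/2}$.
\end{lemma}

\begin{proof}
Write $q=q_{S,T}$. For $\|x\|=\|y\|>0$, let $q_{x,y}(r)=\E[\det(S+rT_V)\mid V^*x=y]$.
We first show that
\begin{equation}\label{logder}
\Big|\frac{d}{d\log r}\log\frac{q_{x,y}(r)}{q(r)}\Big|\le3,\qquad r>0 .
\end{equation}
Express $S$ and $T$ in orthonormal bases whose first vectors are proportional to
$x$ and $y$. The conditioned $V$ becomes $1\oplus V'$, with $V'$ Haar. A
nonprincipal minor has an unmatched index other than the first, so it still has
mean zero. Sorting the principal minors according to whether they contain the
first index, we obtain
\[
q_{x,y}(r)=S_{11}\,q_{S^1,T^0}(r)+r\,T_{11}\,q_{S^0,T^1}(r).
\]
Here the superscript $0$ denotes the trailing block of order $n-1$, the superscript
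$1$ denotes the Schur complement of the first entry, and (\ref{q}) is used in
dimension $n-1$. Both operations give interlacing eigenvalues.

Let $\tilde q$ be either $q_{S^1,T^0}$ or $q_{S^0,T^1}$. Let $R_j$ and $\tilde R_j$ be
the ratios of the coefficient of $r^j$ to that of $r^{j-1}$ in $q$ and $\tilde q$.
Then
\[
R_j=\frac{j\,\rho_j(T)}{(n+1-j)\,\rho_{n+1-j}(S)}
=\frac{n+1-j}j\cdot\frac{\beta_j/\beta_{j-1}}{\alpha_{n+1-j}/\alpha_{n-j}} .
\]
The first expression and (\ref{interlace}) give
$\frac j{j+1}R_{j+1}\le\tilde R_j\le\frac{n+1-j}{n-j}R_j$. The second shows that
$jR_j$ and $R_j/(n+1-j)$ are nonincreasing. Therefore
\[
\tilde R_j\ge R_{j+3}\quad(1\le j\le n-3),\qquad
\tilde R_j\le R_{j-2}\quad(3\le j\le n-1).
\]
Let $J$ and $\tilde J$ take the value $j$ with probability proportional to the
$j$th term of $q(r)$ and $\tilde q(r)$. The last inequalities place $\tilde J$
between $J-3$ and $J+2$ in the likelihood ratio order, so
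$-3\le\E\tilde J-\E J\le2$. Since $\E J=rq'/q$ and
$\E\tilde J=r\tilde q'/\tilde q$, this proves (\ref{logder}).

Now write the reciprocal of a determinant as a Gaussian integral. For $r,r_0>0$,
and with $y=V^*x$,
\[
\E\frac{\det(S+rT_V)}{\det(S+r_0T_V)}
=\pi^{-n}\int_{\C^n}\E\big[e^{-x^*Sx-r_0y^*Ty}\,q_{x,y}(r)\big]\,dx .
\]
This equals $1$ at $r=r_0$. By (\ref{logder}), it is therefore at most
$e^{3|\log(r/r_0)|}q(r)/q(r_0)$. Thus, at $u=u_0\pm\Delta$,
\[
\E\,\frac{f_V(\theta)/f_0(\theta)}{f_V(\theta_0)/f_0(\theta_0)}\le e^{3\Delta}.
\]
On the event $\pm(u_V-u_0)\ge\Delta$, this ratio is at least $e^{\Delta^2/2}$ by
Lemma~\ref{center}(i). The result follows from Markov's inequality.
\end{proof}

For $1\le i\le n$, put $\xi_i(S)=(n+1-i)/\rho_i(S)=i\alpha_{i-1}/\alpha_i$, and
define $\xi_i(T)$ likewise. These sequences are increasing, and
$\xi_n(S)=\tr S^{-1}$. We set $\xi_0=0$.

\begin{lemma}\label{trace}
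Let $\gamma$ be the $n$th smallest of the numbers $\xi_i(S),\xi_j(T)$,
$1\le i,j\le n$, and let $G=\tr(S+T_V)^{-1}$. Then
$\Pr(G>t\gamma)+\Pr(G<\gamma/t)\le C/t$ for all $t>0$.
\end{lemma}

\begin{proof}
\emph{An identity.} Let $W$ be a random Hermitian matrix with spectrum in a fixed
compact subset of $(0,\infty)$ and with a law invariant under unitary conjugation.
Index its rows by $0,\dots,n-1$, and let $W_{[a,b]}$ be the principal submatrix on
the indices $a,\dots,b$. For $0\le i<n$, define
\[
p_i(r)=\frac{r^i}{i!}\,\E\big[e^{-rW_{00}}\det W_{[1,i]}\big],\qquad
d_i(r)=\frac{r^i}{i!}\,\E\big[e^{-rW_{00}}\det W_{[0,i]}\big].
\]
Given $W$, let $g$ be complex Gaussian with covariance $W^{-1}$. We claim that
\begin{equation}\label{count}
\Pr(\|g\|^2>r)=\sum_{i<n}p_i(r).
\end{equation}
In polar coordinates, $d_{n-1}$ is the density of $\|g\|^2$. Both sides of
(\ref{count}) equal $1$ at $r=0$, and $p_0'=-d_0$. It is therefore enough to prove
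that $p_i'=d_{i-1}-d_i$ for $i\ge1$. Put $K=W_{[0,i]}$. By symmetry in the indices
$1,\dots,i$, the required equation is
\begin{equation}\label{div}
\E\Big[\det K\;e^{-rK_{00}}\Big(\tr K^{-1}-(i+1)(K^{-1})_{00}
-r\big(1-K_{00}(K^{-1})_{00}\big)\Big)\Big]=0 .
\end{equation}
Condition on the eigenvalues $\kappa_0,\dots,\kappa_i$ of $K$. Then
$K_{00}=\sum\kappa_lt_l$ and $(K^{-1})_{00}=\sum t_l/\kappa_l$, with $t$ uniform on
the standard simplex. The vector field $v_l=t_l(\kappa_l^{-1}-(K^{-1})_{00})$ is
tangent to the simplex and to its faces. Its divergence is
$\tr K^{-1}-(i+1)(K^{-1})_{00}$, and the derivative of $K_{00}$ along it is
$1-K_{00}(K^{-1})_{00}$. Thus (\ref{div}) is the divergence theorem for
$e^{-rK_{00}}v$.

\emph{Sums.} Fix $r>0$. Let $p_i^S$ be the numbers $p_i(r)$ for a Haar conjugate
of $S$. By (\ref{count}), there is a random variable $J_S\in\{0,\dots,n\}$ with
$\Pr(J_S=i)=p_i^S$ for $i<n$. Define $J_T$ in the same way, independently of $J_S$.
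If $W$ is the sum of independent Haar conjugates of $S$ and $T$, the expansion in
minors gives $p_i=\sum_jp^S_{i-j}p^T_j$. For this $W$, therefore,
\begin{equation}\label{sum}
\Pr(\|g\|^2>r)=\Pr(J_S+J_T<n).
\end{equation}

\emph{The law of $J_S$.} Let $s_1,\dots,s_n$ be the eigenvalues of $S$, and let
$s^{(l)}$ be this list with $s_l$ omitted. If a unit vector has squared coordinate
moduli $t_l$ in the eigenbasis, then the compression of $S$ to its orthogonal
complement has $e_i=\sum_lt_le_i(s^{(l)})$. Put $\nu_l=\E[t_le^{-r\sum s_jt_j}]$,
with $t$ uniform on the simplex. Then, for $1\le i<n$,
\[
\frac{p_i^S}{p_{i-1}^S}=\frac r{n-i}\cdot
\frac{\sum_l\nu_l\,e_{i-1}(s^{(l)})\,\rho_i(s^{(l)})}{\sum_l\nu_l\,e_{i-1}(s^{(l)})}.
\]
The last quotient is at most $\rho_i(S)$, by (\ref{interlace}). Both $\nu_l$ and
$\rho_i(s^{(l)})$ are ordered oppositely to $s_l$; for $\nu_l$, this follows by
exchanging two coordinates of $t$. By Chebyshev's sum inequality, the quotient is
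at least its value for constant $\nu_l$, which is $\frac{n-i}{n+1-i}\rho_i(S)$.
Hence
\[
r/\xi_i(S)\le p_i^S/p_{i-1}^S\le2r/\xi_i(S).
\]
We deduce that
\begin{equation}\label{J}
\Pr(J_S<i)\le\xi_i(S)/r,\qquad\Pr(J_S\ge i)\le5r/\xi_i(S),\qquad1\le i\le n .
\end{equation}
For $i=n$, these follow from (\ref{count}), Markov's inequality and (\ref{gauss}),
with $e$ in place of $5$. For $i<n$, sum $p_l^S\le p_{l+1}^S\xi_i(S)/r$ over $l<i$ to
get the first. For the second, sum $p_l^S\le2rp_{l-1}^S/\xi_i(S)$ over $i\le l<n$
and add the bound for $\Pr(J_S=n)$.

\emph{Conclusion.} There are $i+j=n$ with $\xi_i(S),\xi_j(T)\le\gamma$, and there
are $i+j=n+1$ with $\xi_i(S),\xi_j(T)\ge\gamma$. With these two choices,
(\ref{sum}) and (\ref{J}) give
\[
\Pr(\|g\|^2>r)\le2\gamma/r,\qquad\Pr(\|g\|^2\le r)\le10r/\gamma .
\]
Given $W$, the mean of $\|g\|^2$ is $\tr W^{-1}$, which has the law of $G$. Each of
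the events $\|g\|^2>\frac16\tr W^{-1}$ and $\|g\|^2\le2\tr W^{-1}$ has conditional
probability at least $1/2$. The lemma follows.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $A,B\in\C^{n\times n}$ satisfy $\rank A+\rank B\ge n$. Let $M=A+VBU$, with $U,V$
independent Haar unitary matrices, and let $\Lambda$ be given by (\ref{Lambda}).
Then $M$ is almost surely invertible and, for all $t>0$,
\begin{equation}\label{maina}
\Pr(\|M^{-1}\|_F>t\Lambda)\le C/t,\qquad\Pr(\|M^{-1}\|_F<\Lambda/t)\le C/t .
\end{equation}
If $A$ and $B$ are singular, then for every $0<p<2$,
\begin{equation}\label{mainb}
\Pr(\|M^{-1}\|_F>t\Lambda)\le C_p\,t^{-p},\qquad
\Pr(\|M^{-1}\|<\Lambda/t)\le Ct^{-1/4},
\end{equation}
where $C_p$ depends only on $p$. In that case
$\E\|M^{-1}\|\asymp\E\|M^{-1}\|_F\asymp\Lambda$.
\end{theorem}

\begin{proof}
Let $S=AA^*$ and $T=BB^*$. Formula (\ref{q}) remains valid for semidefinite
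matrices and gives $\E\det(S+T_V)>0$. By analyticity, $S+T_V$ is almost surely
positive definite. Conditionally on $V$, Theorem~\ref{onesided} applies with $X=A$,
$Y=VB$ and
\[
\Lambda_1^2=(n+2)\tr\Big(\frac S{\theta_V}+\frac{T_V}{1-\theta_V}\Big)^{-1}.
\]
All the assertions follow by integrating over $V$, once we show that
\begin{equation}\label{moments}
\E(\Lambda_1/\Lambda)^{p}+\E(\Lambda/\Lambda_1)^{p}\le C_p,\qquad0<p<2 .
\end{equation}
The center is a unique maximizer, so it depends continuously on $S$ and $T$. By
adding $\eps I$ to both matrices and using Fatou's lemma, we may assume that they
are positive definite.

Let $\gamma(\theta)$ be the $n$th smallest of the numbers $\theta\xi_i(S)$ and
$(1-\theta)\xi_j(T)$, $1\le i,j\le n$. Replacing $\theta_V$ by $\theta_0$ changes
$\Lambda_1^2$ by a factor of at most $e^{|u_V-u_0|}$. By Lemma~\ref{weights}, each
moment of this factor has a bound depending only on its order. Lemma~\ref{trace},
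applied to $S/\theta_0$ and $T/(1-\theta_0)$, and H\"older's inequality now give
(\ref{moments}) with $\Lambda^2$ replaced by $(n+2)\gamma(\theta_0)$.

It remains to show that $\Lambda^2\asymp(n+2)\gamma(\theta_0)$. Put
\[
Z_r(\theta)=\sum_{i+j=r}\frac{\alpha_i}{i!\,\theta^i}\,
\frac{\beta_j}{j!\,(1-\theta)^j},\qquad\text{so that}\quad
f_0=n!\,\theta^n(1-\theta)^nZ_n .
\]
Lemma~\ref{merge} gives $Z_{n-1}(\theta)/Z_n(\theta)\asymp\gamma(\theta)$. Evaluating
beta integrals, we find
\[
\int_0^1f_0\,d\theta=\frac{\sum_{i+j=n}\alpha_i\beta_j}{n+1},\qquad
\int_0^1f_0\,\frac{Z_{n-1}}{Z_n}\,d\theta
=\frac{\sum_{i+j=n-1}(i+1)(j+1)\alpha_i\beta_j}{(n+1)(n+2)} .
\]
Thus $\Lambda^2\asymp(n+2)\,\E\gamma(\Theta)$, where $\Theta$ has density
proportional to $f_0$. The ratio $\gamma(\Theta)/\gamma(\theta_0)$ lies between the
two variables $\Theta/\theta_0$ and $(1-\Theta)/(1-\theta_0)$. By
Lemma~\ref{center}(ii), both have mean of order one. By (\ref{lc}), they
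simultaneously exceed $c$ with probability at least $1/2$. Hence
$\E\gamma(\Theta)\asymp\gamma(\theta_0)$.
\end{proof}

The hypothesis on the ranks is necessary for $M$ to be invertible at all. The
corresponding statement for the condition number is a short step away.

\begin{theorem}\label{cond}
If $A$ and $B$ are singular and $\rank A+\rank B\ge n$, then
\[
\E\,\kappa(A+VBU)\asymp(\|A\|+\|B\|)\,\Lambda(A,B).
\]
\end{theorem}

\begin{proof}
The upper bound follows from $\|M\|\le\|A\|+\|B\|$ and Theorem~\ref{main}. The
matrices $A\pm VBU$ have the same law, and one of them has norm at least
$\max(\|A\|,\|B\|)$. So $\|M\|\ge\max(\|A\|,\|B\|)$ with probability at least $1/2$.
By (\ref{mainb}), $\|M^{-1}\|\ge c\Lambda$ with probability at least $3/4$. Both
events hold with probability at least $1/4$.
\end{proof}

\section{Solving systems of known rank deficiency}

Let $A$ have nullity $k$, with $1\le k<n$, and let $P,Q\in\C^{n\times k}$ be
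independent uniformly distributed orthonormal frames. By (\ref{exact}) and
Theorems~\ref{main} and~\ref{cond}, for every $\tau>0$,
\begin{align}
\E\|(A+\tau PQ^*)^{-1}\|&\asymp k\|A^+\|_F+(n-k)\sqrt k/\tau,\nonumber\\
\E\,\kappa(A+\sigma_1PQ^*)&\asymp k\sigma_1\|A^+\|_F+(n-k)\sqrt k .\label{known}
\end{align}
The matrix $A$ therefore enters through $\|A^+\|_F$, which $\sigma_{n-k}$ determines
only to within a factor $\sqrt{n-k}$.

\subsection{Systems with prescribed constraints}

Suppose that the consistent system $Ax=b$ is supplemented by $k$ constraints
$Q^*x=f$, where $Q$ is now a given matrix and the constraints determine $x$
uniquely. As proposed in \cite{SGG}, one may solve $(A+PQ^*)x=b+Pf$ with only $P$
random. Take $P$ to be a uniformly distributed orthonormal frame, and apply
Theorem~\ref{onesided} to the adjoint, with $X=A^*$ and $Y=[\,Q\ \ 0\,]$. Since the
ranks of $X$ and $Y$ add up to $n$, $\det W_\theta$ is proportional to
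$(1-\theta)^{n-k}\theta^k$. Hence $\lambda=k+1$, $\mu=n-k+1$, and
\[
\E\|(A+PQ^*)^{-1}\|\asymp
\left\|\begin{pmatrix}A/\sqrt{k+1}\\Q^*/\sqrt{n-k+1}\end{pmatrix}^{+}\right\|_F .
\]
This expresses the size of the inverse of the square system directly in terms of
the rectangular system that it replaces.

\section{Choosing the rank and size of the perturbation}

Let $M=A+\tau PQ^*$ be invertible, where $P$ and $Q$ have $\ell\ge k$ columns. As in
the aggregation method of \cite{PQ1,PQ2}, the solutions of $Ax=b$ are the vectors
\[
x=M^{-1}(b+\tau Pw),\qquad\text{where}\quad(I-\tau Q^*M^{-1}P)\,w=Q^*M^{-1}b .
\]
Thus $\ell+1$ solves with $M$ reduce the problem to one of order $\ell$. We now
determine how much the additional columns can improve $\kappa(M)$.

For $K\ge1$, let $\mathcal A$ be the set of $n\times n$ matrices of nullity $k$ with
$\sigma_1=1$ and $\sigma_{n-k}\ge1/K$. Call a random matrix \emph{oblivious} if its
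law does not depend on $A\in\mathcal A$. The law may depend on $n,k,\ell,K$, and it
need not be unitarily invariant.

\begin{theorem}\label{minimax}
Let $n\ge4$ and $1\le k\le\ell\le n/2$. Then
\begin{equation}\label{rate}
\inf_{\mathcal E}\ \sup_{A\in\mathcal A}\ \E\,\kappa(A+\mathcal E)\asymp
\sqrt{\frac{nk\,(n+\ell K^2)}{\ell-k+1}},
\end{equation}
where the infimum is over all oblivious $\mathcal E$ of rank at most $\ell$. This
order is attained by $\mathcal E=\tau PQ^*$, where $P,Q\in\C^{n\times\ell}$ are
independent uniformly distributed orthonormal frames and
\[
\tau=\min\Big(1,\ \frac1{2K}\sqrt{\frac n\ell}\,\Big).
\]
\end{theorem}

\begin{proof}
Put $d=\ell-k+1$. For $A\in\mathcal A$ and $k\le\rank B\le\ell$, let
$a_i=\alpha_i/\alpha_{i-1}$ and $b_j=\beta_j/\beta_{j-1}$, with $0/0=0$, and let $m$ be
the $n$th largest of these $2n$ numbers. By Lemma~\ref{merge},
\begin{equation}\label{short}
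\Lambda^2\asymp\frac{\langle(j+1)(n-j)\rangle}m\asymp\frac{n\,\langle j+1\rangle}m .
\end{equation}
Here $\langle\cdot\rangle$ is the average with weights $w_j=\alpha_{n-1-j}\beta_j$,
which vanish unless $k-1\le j\le\ell$.

For the upper bound, let $B$ have $\ell$ nonzero singular values, all equal to
$\tau$. Since $\rho_i$ is monotone in the eigenvalues, for $k\le j\le\ell$ we have
\begin{equation}\label{ab}
a_{n-j}\ge\sigma_{n-k}^2\,\frac{j-k+1}{j+1},\qquad
b_j=\tau^2\,\frac{\ell-j+1}{n-j+1}.
\end{equation}
Taking $j=\lfloor(k+\ell)/2\rfloor$ in the inequality $m\ge\min(a_{n-j},b_j)$ gives
\begin{equation}\label{mlow}
\frac1m\le\frac Cd\Big(\frac\ell{\sigma_{n-k}^2}+\frac n{\tau^2}\Big).
\end{equation}
For the stated $\tau$, this is at most $C(n+\ell K^2)/d$. Moreover, for
$2k\le j\le\ell$,
\[
w_j/w_{j-1}=b_j/a_{n-j}\le2K^2\tau^2\ell/n\le1/2 ,
\]
so $\langle j+1\rangle\le Ck$. The upper bound follows from (\ref{short}) and
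Theorem~\ref{cond}.

For the lower bound, let $A_0=\diag(1,K^{-1},\dots,K^{-1},0,\dots,0)$ have nullity
$k$. With $U,V$ independent of $\mathcal E$, the supremum in (\ref{rate}) is at least
\[
\E\,\kappa(V^*A_0U^*+\mathcal E)=\E\,\kappa(A_0+V\mathcal EU).
\]
Condition on $\mathcal E=B$. We may assume that $\rank B\ge k$, since the condition
number is otherwise infinite. By (\ref{interlace}), applied to the nonzero
eigenvalues of $A_0A_0^*$ with the largest deleted,
\begin{equation}\label{aup}
a_{n-j}\le\frac2{K^2}\,\frac{j-k+1}{j+1},\qquad k\le j\le\ell .
\end{equation}
Now $m\le\max(a_i,b_j)$ whenever $i+j=n+1$, and $b_{\ell+1}=a_{n-k+1}=0$. Using
(\ref{aup}) and the monotonicity of $\rho_k$, we obtain
\[
m\le a_{n-\ell}\le\frac{2d}{\ell K^2},\qquad
m\le b_k\le\frac{\|B\|^2d}{n-k+1}\le\frac{2\|B\|^2d}n .
\]
Since $\langle j+1\rangle\ge k$, (\ref{short}) gives
$(1+\|B\|)^2\Lambda^2\ge c\,nk(n+\ell K^2)/d$. Theorem~\ref{cond} completes the proof.
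\end{proof}

For $p\le k$, adding $p$ columns thus lowers the best attainable condition number
by a factor of order $\sqrt{p+1}$. No choice of $\ell\le n/2$ brings it below
$cK\sqrt{nk}$. The perturbation in the theorem does not depend on $k$, so it is
optimal for all nullities $1\le k\le\ell$ at once.

\begin{remark}
For $\ell=k$, the recommendation in \cite{SGG} is to scale the perturbation by
$\|A\|$. This scaling can be wasteful when $\ell$ is much larger than $k$. Take
$A=A_0$, $\tau=1$, $\ell\ge2k$ and $K^2\ge4n/\ell$. By (\ref{ab}) and (\ref{aup}), the
weights $w_j$ are nondecreasing for $j\le\ell/2$, and $m\le2/K^2$. Hence
$\langle j+1\rangle\ge\ell/4$ and $\E\,\kappa(M)\ge cK\sqrt{n\ell}$. This exceeds
(\ref{rate}) by a factor of order at least $\sqrt{\ell/k}$.
\end{remark}

\section{Further examples}

The derivation of (\ref{mlow}) uses no information about the $k$ smallest singular
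values of $A$. Also, Lemma~\ref{merge} gives $\Lambda^2\le2n(\ell+1)/m$ whenever
$\rank B=\ell$. Let $A$ be any matrix with $\sigma_{n-k}>0$, let $1\le k\le\ell<n$,
and let $P,Q$ be random frames as above. By (\ref{maina}), for every $\tau>0$ and
with probability at least $1-C/t$,
\[
\|(A+\tau PQ^*)^{-1}\|\le t\,\sqrt{\frac{n\ell}{\ell-k+1}}\,
\Big(\frac{\sqrt\ell}{\sigma_{n-k}}+\frac{\sqrt n}\tau\Big).
\]
Neither an exact nullspace nor a gap in the spectrum is required.

The test matrices in \cite{SGG} have $\sigma_i=1/i$ for $i\le n-k$. For these,
(\ref{known}) gives $\E\,\kappa(M)\asymp k(n-k)^{3/2}$. This is consistent with the
deterioration reported there when $k$ grows from $1$ to $n/2$.

Three examples mark the limits of Theorem~\ref{main}. If $A=B=I$, then
$\Lambda^2=n(n+2)/6$. For $t\ge1$, a Haar unitary matrix has an eigenvalue within
$1/(tn)$ of $-1$ with probability of order $1/t$, so the first exponent in
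(\ref{maina}) cannot be improved. If $A=I$ and $B=0$, then $\|M^{-1}\|=1$ and
$\Lambda=\sqrt n$, so the lower bound in the spectral norm does not hold for all
pairs $A,B$. Finally, if $A=B=I$ and $U,V$ are Haar orthogonal, then $M$ is singular
with probability $1/2$. Thus (\ref{maina}) is false for real orthogonal factors,
although it does apply to real matrices $A$ and $B$.

\section{Conclusions}

The single quantity (\ref{Lambda}) governs the conditioning of a rank-deficient
matrix under a unitarily invariant perturbation of low rank. The upper and lower
bounds match up to absolute constants, for all dimensions, ranks and singular
values. They identify the gain from oversampling, the appropriate scale for the
perturbation, and the best that any oblivious perturbation of rank at most $n/2$
can achieve.

We have not tried to optimize the constants or the exponent $1/4$ in (\ref{mainb}).
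We also leave open whether (\ref{headline}) has an analogue, for medians, when $A$
and $B$ are singular and the random factors are real.

\end{document}
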